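\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proc}{Procedure}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\G}{\mathcal G}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDX}{\mathrm{FDX}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\ETP}{\mathrm{ETP}}
\newcommand{\lfdr}{\textit{lfdr}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{\Large\textbf{A Coupling Approach to Optimal Ranking under\\
False Discovery Exceedance Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The false discovery exceedance (FDX) of a multiple testing rule is
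the probability that too large a share of its discoveries is false. Basu, Fu,
Saretto and Sun showed that ranking by the local false discovery rate (\lfdr)
is optimal under an FDX constraint, both in the independent two-group model and
in the equicorrelated Gaussian model. We give one short proof for both models.
Given the data and, in the Gaussian case, the common factor, the states of the
hypotheses are independent and their null probabilities follow the \lfdr\
order. The theorem then reduces to the fact that the $j$th smallest rank in any
rejection set is at least $j$. The proof needs no exchange of decisions, no
Poisson binomial calculation and no inverse covariance matrix.
\end{abstract}

\section{Introduction}

\subsection{False Discovery Exceedance and Ranking}

When many hypotheses are tested together, the quality of the reported list is
commonly measured by its false discovery proportion (FDP). The false discovery
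rate (FDR; \citealp{BH95}) is the mean of this proportion. An investigator who
will run a study only once may care more about its upper tail, and so may
require that $\PP(\FDP>\gamma)\le\alpha$ \citep{LR05,GW06}. This tail
probability is called the \emph{false discovery exceedance} (FDX).

Which hypotheses should be rejected under such a constraint? The main theorem
of \citet[Propositions 2 and 3]{BFSS}, hereafter BFSS, answers this for
independent and for equicorrelated Gaussian observations: every valid rule is
matched or beaten in power by a valid rule that rejects the hypotheses with the
smallest local false discovery rates (\lfdr). For the FDR the analogous fact
follows by linearity. The FDX, however, depends on the joint posterior law of
the hypotheses, and BFSS give numerical evidence that the \lfdr\ ranking can be
suboptimal under other forms of dependence.

\subsection{Ranking by Coupling}

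We compare an arbitrary rule directly with its fully sorted version, from the
viewpoint of an observer who also sees the common Gaussian factor. The extra
information removes the dependence but leaves the ranking unchanged.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{The proof in outline}
\begin{description}
\item[Step 1.] Keep the number of rejections of the given rule, and move the
rejections to the top of the \lfdr\ ranking.
\item[Step 2.] Condition on the data and on the common factor, if there is one.
\item[Step 3.] Generate the state of the $j$th rejection of each rule from the
same uniform variable. The sorted rule never makes more errors.
\end{description}
\end{minipage}}
\end{center}

\subsection{Our Contributions}

The theorem is due to BFSS. What we contribute is a simpler proof, given in
full by Lemma~\ref{lem} and Proposition~\ref{prop:main}.

\begin{itemize}
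\item \emph{One inequality gives both validity and power.} Under independence,
BFSS prove a lemma on selection bias, exchange one wrongly ordered pair of
decisions, compute the change in power, and expand a Poisson binomial tail to
compute the change in FDX. The exchange has to be repeated until the rule is
sorted. Display~\eqref{eq:couple} replaces these steps.

\item \emph{One argument covers both models.} For Gaussian data, BFSS give a
second proof, which evaluates a likelihood ratio through the inverse covariance
matrix and sums over the states of the other $m-2$ hypotheses. Here the
Gaussian model costs only the univariate formula~\eqref{eq:odds}.
\end{itemize}

As a complement, we check that the maximal power under the FDX constraint is
attained, and we identify a cutoff that attains it.

\subsection{Connection to Existing Work}

The closest earlier argument is the exchange proof of BFSS. Comparisons based
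on transposing two coordinates have a long history in ranking and selection;
see \citet{Eaton67} and \citet{BP84}. Optimality of the \lfdr\ ranking was
shown for the marginal FDR by \citet{SC07}, and for the FDR under general
dependence by \citet{HR21}, who also mention the FDX as a criterion to which
their approach can be adapted. Sorting all rejections at once, as in Step~1, is
how \citet[Lemma 7]{NW23} treat the FDR under independence, where only
posterior means need to be compared.

Our two tools are classical. Step~3 is the standard monotone coupling of
Bernoulli variables \citep{Lindvall92}, which shows that a Poisson binomial law
increases stochastically in its parameters. The one-factor representation in
Step~2 goes back at least to \citet{DS55}. BFSS record it in their Section~4.2,
but their optimality proof does not use it. An oracle that knows the factor
also appears in \citet{GC26}, as a benchmark for asymptotic Bayes risk. The
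observation that joins these tools is that this oracle's ranking does not
depend on the factor.

\subsection{Organization}

Section~\ref{sec:form} fixes the models and criteria, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:related} states two
complements, which the main proof does not use and whose proofs are deferred to
the supplementary material. Section~\ref{sec:disc} discusses the scope of the
argument.

\section{Problem Formulation}\label{sec:form}

\subsection{Model and Notation}

Write $[m]=\{1,\dots,m\}$. Let $\theta_i=0$ if the $i$th null hypothesis is
true and $\theta_i=1$ otherwise. The states $\bth=(\theta_i)_{i\in[m]}$ are
i.i.d.\ Bernoulli$(\pi)$. We take $0<\pi<1$, since otherwise all rejection sets
of a given size perform identically. The data $\Z=(Z_i)_{i\in[m]}$ follow one
of two models.

\begin{description}
\item[(I)] \emph{Independent two-group model} \citep{ETST01}. Given $\bth$, the
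$Z_i$ are independent and $Z_i$ has density $f_{\theta_i}$. The densities $f_0$
and $f_1$ are arbitrary.
\item[(G)] \emph{Exchangeable Gaussian model.} Given $\bth$, we have
$\Z\sim\mathcal N(\mu\bth,\Sigma)$, where $\mu\in\mathbb R$,
$\Sigma=(1-\rho)I+\rho\one\one^{\top}$ and $\rho\in[0,1)$.
\end{description}

Only the joint law of $(\bth,\Z)$ matters, so in model (G) we may assume that
\[
Z_i=\mu\theta_i+\sqrt{\rho}\,W+\sqrt{1-\rho}\,\zeta_i,\qquad i\in[m],
\]
where $W,\zeta_1,\dots,\zeta_m$ are i.i.d.\ $\mathcal N(0,1)$ and independent
of $\bth$. In model (I) we put $W=0$.

The \lfdr\ statistic is $T_i=\PP(\theta_i=0\mid Z_i)$. We list the indices as
$(1),\dots,(m)$ so that $T_{(1)}\le\dots\le T_{(m)}$, breaking ties by index,
and say that hypothesis $(r)$ has \emph{rank} $r$. Let
$S_k=\{(1),\dots,(k)\}$, with $S_0=\emptyset$.

A \emph{decision rule} is a measurable rejection set $R=R(\Z,\xi)\subseteq[m]$.
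The variable $\xi$ is independent of $(\bth,\Z,W)$ and allows for
randomization. An \emph{lfdr thresholding rule} is a rule of the form $S_K$,
with $K=K(\Z,\xi)\in\{0,\dots,m\}$. As in BFSS, the cutoff may depend on all of
the data.

\subsection{FDX and Power}

The number of false rejections, the false discovery proportion and the number
of true positives of a rule $R$ are
\[
V(R)=\sum_{i\in R}(1-\theta_i),\qquad
\FDP(R)=\frac{V(R)}{\max(|R|,1)},\qquad
\TP(R)=|R|-V(R).
\]
For $\gamma\in[0,1)$ and $\alpha\in(0,1)$, the rule has \emph{level}
$(\gamma,\alpha)$ if $\FDX(R):=\PP\{\FDP(R)>\gamma\}\le\alpha$. Its power is
$\ETP(R):=\EE\{\TP(R)\}$.

\section{Optimality of the \lfdr\ Ranking}\label{sec:main}

\subsection{Sorting Procedure}

\begin{proc}\label{proc}
Given a decision rule $R$, reject instead the set $R^*=S_{|R|}$.
\end{proc}

This is an \lfdr\ thresholding rule. It does not use $W$, and it is
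nonrandomized whenever $R$ is.

\subsection{The Posterior and its Connection to the \lfdr}

Let $\G=\sigma(\Z,W,\xi)$ and $q_i=\PP(\theta_i=0\mid\G)$.

\begin{lemma}[Ordered Independent States]\label{lem}
In both models, $\theta_1,\dots,\theta_m$ are independent given $\G$, and
$q_{(1)}\le\dots\le q_{(m)}$ almost surely.
\end{lemma}

\begin{proof}
Given $(W,\xi)$, the pairs $(\theta_i,Z_i)$ are independent. Bayes' formula
therefore gives a product posterior, with $q_i=\PP(\theta_i=0\mid Z_i,W)$. In
model (I), $q_i=T_i$. In model (G), ratios of univariate normal densities give
\begin{equation}\label{eq:odds}
\frac{1-T_i}{T_i}=\frac{\pi}{1-\pi}\,e^{\mu Z_i-\mu^2/2},\qquad
\frac{1-q_i}{q_i}=\frac{\pi}{1-\pi}\,
e^{(\mu Z_i-\mu\sqrt{\rho}\,W-\mu^2/2)/(1-\rho)}.
\end{equation}
Hence $T_i\le T_j\iff\mu Z_i\ge\mu Z_j\iff q_i\le q_j$.
\end{proof}

\subsection{Properties of the Sorted Rule}

The following statement contains Propositions 2 and 3 of BFSS.

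\begin{proposition}[Optimal Ranking]\label{prop:main}
In models (I) and (G), for every decision rule $R$ and every $\gamma$, almost
surely
\begin{equation}\label{eq:main}
\begin{aligned}
\PP\{\FDP(R^*)>\gamma\mid\Z\}&\le\PP\{\FDP(R)>\gamma\mid\Z\},\\
\EE\{\TP(R^*)\mid\Z\}&\ge\EE\{\TP(R)\mid\Z\}.
\end{aligned}
\end{equation}
In particular, if $R$ has level $(\gamma,\alpha)$, then so does the lfdr
thresholding rule $R^*$, and $\ETP(R^*)\ge\ETP(R)$.
\end{proposition}

\begin{proof}
Condition on $\G$, which fixes $R$, the ranking and the $q_i$. Let $k=|R|$, and
let $r_1<\dots<r_k$ be the ranks of the members of $R$. Since $r_j\ge j$,
Lemma~\ref{lem} gives, for independent uniform variables $U_1,\dots,U_k$ on
$(0,1)$,
\begin{equation}\label{eq:couple}
V(R^*)\;\eqd\;\sum_{j=1}^k\II\{U_j\le q_{(j)}\}
\;\le\;\sum_{j=1}^k\II\{U_j\le q_{(r_j)}\}\;\eqd\;V(R),
\end{equation}
where $\eqd$ is equality of conditional laws. For both rules,
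$\FDP=V/\max(k,1)$ and $\TP=k-V$. Thus both inequalities in \eqref{eq:main}
hold given $\G$. Averaging over $(W,\xi)$ given $\Z$ yields \eqref{eq:main},
and averaging over $\Z$ yields the last assertion.
\end{proof}

\begin{remark}
Under dependence one might rank instead by the joint lfdr,
$\PP(\theta_i=0\mid\Z)=\EE(q_i\mid\Z)$. By \eqref{eq:odds}, $q_i-q_j$ has the
same sign as $T_i-T_j$ for every value of $W$. The joint and marginal rankings
therefore coincide, ties included, and Proposition~\ref{prop:main} holds for
either definition.
\end{remark}

\section{Thresholding and Related Issues}\label{sec:related}

\subsection{Choice of the Cutoff}

Proposition~\ref{prop:main} reduces the search for a most powerful rule to the
choice of $K$. That choice is a Neyman--Pearson problem, which a Lagrange
multiplier solves, as it does for the FDR in \citet{HR21}. For $0\le k\le m$,
put
\[
a_k=\EE\{\TP(S_k)\mid\Z\},\qquad b_k=\PP\{\FDP(S_k)>\gamma\mid\Z\}.
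\]

\begin{proposition}[Optimal Cutoff]\label{prop:cut}
In models (I) and (G), there are a constant $\lambda^*\ge0$ and a possibly
randomized cutoff $K\in\arg\max_k(a_k-\lambda^*b_k)$ such that $S_K$ has level
$(\gamma,\alpha)$ and has the largest ETP among all decision rules of that
level.
\end{proposition}

See Section~\ref{supp:cut} for the proof. The oracle procedure of BFSS uses a
different cutoff, which keeps the posterior exceedance probability at most
$\alpha$ for every data set. Their Propositions 2 and 3 assert the optimality
of its ranking only. Section~\ref{supp:ex} shows that the assertion cannot be
extended to its cutoff.

\subsection{Negative Correlation}

BFSS state their Gaussian result for $\rho\in[0,1)$, but their likelihood ratio
calculation does not rely on the sign of $\rho$. The coupling also reaches
negative $\rho$. There is then no common factor, so we condition differently;
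see Section~\ref{supp:neg}.

\begin{proposition}[Negative Correlation]\label{prop:neg}
Proposition~\ref{prop:main} remains true in model (G) when $m\ge2$ and
$-1/(m-1)<\rho<0$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof of Proposition~\ref{prop:main} uses one property of the model: after
suitable conditioning, the states are independent and the order of their null
probabilities can be read from the data. It also uses one property of the
criteria: for a fixed number of rejections, they are monotone in the number of
false ones. So \eqref{eq:couple} shows that the same rule $R^*$ does at least
as well as $R$ for the FDR, for the $k$-family-wise error rate, and for the FDX
at every $\gamma$. The same is true of the power criterion
$\EE[\TP\cdot\II\{\FDP\le\gamma\}]$, which formalizes a suggestion in the
closing section of BFSS.

All results here concern the oracle setting, in which the model is known. We do
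not address the estimation of the \lfdr.

{\small
\begin{thebibliography}{99}

\bibitem[Basu et~al.(2021)]{BFSS}
Basu, P., L. Fu, A. Saretto, and W. Sun (2021).
An empirical Bayes approach to controlling the false discovery exceedance.
arXiv:2111.03885.

\bibitem[Benjamini and Hochberg(1995)]{BH95}
Benjamini, Y. and Y. Hochberg (1995).
Controlling the false discovery rate: a practical and powerful approach to
multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

\bibitem[Berger and Proschan(1984)]{BP84}
Berger, R.~L. and F. Proschan (1984).
Monotonicity in selection problems: a unified approach.
\emph{Ann. Statist.} 12, 387--391.

\bibitem[Dunnett and Sobel(1955)]{DS55}
Dunnett, C.~W. and M. Sobel (1955).
Approximations to the probability integral and certain percentage points of a
multivariate analogue of Student's $t$-distribution.
\emph{Biometrika} 42, 258--260.

\bibitem[Eaton(1967)]{Eaton67}
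Eaton, M.~L. (1967).
Some optimum properties of ranking procedures.
\emph{Ann. Math. Statist.} 38, 124--137.

\bibitem[Efron et~al.(2001)]{ETST01}
Efron, B., R. Tibshirani, J.~D. Storey, and V. Tusher (2001).
Empirical Bayes analysis of a microarray experiment.
\emph{J. Amer. Statist. Assoc.} 96, 1151--1160.

\bibitem[Genovese and Wasserman(2006)]{GW06}
Genovese, C.~R. and L. Wasserman (2006).
Exceedance control of the false discovery proportion.
\emph{J. Amer. Statist. Assoc.} 101, 1408--1417.

\bibitem[Ghosh and Chakrabarti(2026)]{GC26}
Ghosh, P. and A. Chakrabarti (2026).
Asymptotic Bayes optimality of sparse multiple testing procedures under
one-factor dependence. arXiv:2611.13928.

\bibitem[Heller and Rosset(2021)]{HR21}
Heller, R. and S. Rosset (2021).
Optimal control of false discovery criteria in the two-group model.
\emph{J. Roy. Statist. Soc. B} 83, 133--155.

\bibitem[Lehmann and Romano(2005)]{LR05}
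Lehmann, E.~L. and J.~P. Romano (2005).
Generalizations of the familywise error rate.
\emph{Ann. Statist.} 33, 1138--1154.

\bibitem[Lindvall(1992)]{Lindvall92}
Lindvall, T. (1992).
\emph{Lectures on the Coupling Method}. New York: Wiley.

\bibitem[Nie and Wu(2023)]{NW23}
Nie, Y. and Y. Wu (2023).
Large-scale multiple testing: fundamental limits of false discovery rate
control and compound oracle. arXiv:2302.06809.

\bibitem[Sun and Cai(2007)]{SC07}
Sun, W. and T.~T. Cai (2007).
Oracle and adaptive compound decision rules for false discovery rate control.
\emph{J. Amer. Statist. Assoc.} 102, 901--912.

\end{thebibliography}
}

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proof of Proposition~\ref{prop:cut}}\label{supp:cut}

\begin{proof}
Because $\xi$ is independent of $(\bth,\Z)$, every cutoff $K$ satisfies
$\ETP(S_K)=\EE a_K$ and $\FDX(S_K)=\EE b_K$. For $\lambda\ge0$, define
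\[
g(\lambda)=\lambda\alpha+\EE\max_{0\le k\le m}(a_k-\lambda b_k).
\]
The maximum is $1$-Lipschitz in $\lambda$, and it is nonnegative because
$a_0=b_0=0$. So $g$ is continuous and $g(\lambda)\ge\lambda\alpha$, and
therefore $g$ has a minimizer $\lambda^*$.

Among the maximizers of $a_k-\lambda^*b_k$, let $K^-$ have the smallest $b_k$
and $K^+$ the largest, taking the least such $k$ in case of ties. At
$\lambda^*$, the right and left derivatives of the maximum are $-b_{K^-}$ and
$-b_{K^+}$. Dominated convergence and the minimality of $\lambda^*$ give
\[
\EE b_{K^-}\le\alpha,\qquad\text{and}\qquad
\EE b_{K^+}\ge\alpha\ \text{ if }\lambda^*>0.
\]
If $\lambda^*=0$, take $K=K^-$. Otherwise choose between $K^-$ and $K^+$ with
an independent coin, weighted so that $\EE b_K=\alpha$. In both cases $S_K$ has
level $(\gamma,\alpha)$, and
$g(\lambda^*)=\EE a_K+\lambda^*(\alpha-\EE b_K)=\EE a_K$.

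Now let $R$ be any rule of level $(\gamma,\alpha)$, and put $N=|R|$.
Proposition~\ref{prop:main} gives $\EE b_N\le\alpha$ and
\[
\ETP(R)\le\EE a_N\le\lambda^*\alpha+\EE(a_N-\lambda^*b_N)
\le g(\lambda^*)=\ETP(S_K).\qedhere
\]
\end{proof}

\section{A Counterexample Regarding the Cutoff}\label{supp:ex}

The oracle procedure of BFSS rejects $S_{K_0}$, where
$K_0=\max\{k:b_k\le\alpha\}$. If $K_0<m$, it also rejects the next hypothesis
with probability $(\alpha-b_{K_0})/(b_{K_0+1}-b_{K_0})<1$. Its posterior
exceedance probability is thus never above $\alpha$.

Take model (I) with any $m$, null law $\mathcal N(0,1)$ and alternative law
$\mathcal N(\mu,1)$, where $\mu\ne0$. The $T_i$ are i.i.d.\ with a positive
density on $(0,1)$, so each of the following events has positive probability.

\begin{itemize}
\item On $\{\max_iT_i<\alpha/m\}$ we have $b_m\le\sum_iT_i<\alpha$, and so
$K_0=m$. Hence the FDX of the procedure is some $\alpha'<\alpha$.
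\item On $\{\min_iT_i>\alpha^{1/m}\}$ we have $b_m\ge\prod_iT_i>\alpha$, and so
hypothesis $(m)$ is retained with positive probability. Since $T_{(m)}<1$, the
ETP of the procedure is less than $m\pi$.
\end{itemize}

Consider the rule that rejects every hypothesis with probability
$\alpha-\alpha'$, independently of the data, and otherwise follows the
procedure. Its FDX is at most $\alpha$. Its ETP is strictly larger, because
rejecting everything has ETP equal to $m\pi$. (\citealp{NW23}, use a similar
randomization for the FDR.) We do not recommend this rule in practice. It shows
only that the cutoff of BFSS need not maximize the ETP.

\section{Proof of Proposition~\ref{prop:neg}}\label{supp:neg}

\begin{proof}
We have $\Sigma^{-1}=(I-c\one\one^\top)/(1-\rho)$, with
$c=\rho/\{1+(m-1)\rho\}$. For $x\in\{0,1\}^m$, expanding the Gaussian exponent
and using $x_i^2=x_i$ gives
\[
\PP(\bth=x\mid\Z,\xi)=h_{\Z}\Big(\sum_ix_i\Big)\prod_iL_i^{x_i},
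\qquad L_i=e^{\mu Z_i/(1-\rho)},
\]
for some positive function $h_{\Z}$.

Condition on $(\Z,\xi)$. The sets $R^*\setminus R$ and $R\setminus R^*$ have
the same size, so we may list them as $i_1,\dots,i_d$ and
$\ell_1,\dots,\ell_d$. Since $T_{i_j}\le T_{\ell_j}$, the first formula in
\eqref{eq:odds}, which holds for every $\rho$, gives $L_{i_j}\ge L_{\ell_j}$.

Condition further on each sum $\theta_{i_j}+\theta_{\ell_j}$ and on all states
outside these pairs. This fixes $\sum_i\theta_i$, so the pairs become
independent. The set $R\cap R^*$ and the pairs with sum $0$ or $2$ contribute
the same constant $v$ to $V(R^*)$ and to $V(R)$. Let $J$ index the pairs with
sum $1$. For $j\in J$, the true null is $i_j$ with probability
$p_j=L_{\ell_j}/(L_{i_j}+L_{\ell_j})\le1/2$, and is $\ell_j$ otherwise. With
independent uniform variables $U_j$,
\[
V(R^*)\;\eqd\;v+\sum_{j\in J}\II\{U_j\le p_j\}
\;\le\;v+\sum_{j\in J}\II\{U_j\le1-p_j\}\;\eqd\;V(R).
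\]
Averaging, as after \eqref{eq:couple}, gives the result.
\end{proof}

\end{document}
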